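\documentclass[12pt]{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage[paper=a4paper, margin=2.5cm]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{cov}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Bounding the norm of a log-concave vector\\ via the maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be an isotropic log-concave random vector in $\RR^n$, $n\geq2$, and let
$\Gamma$ be a standard Gaussian vector. Eldan and Lehec proved that every norm
satisfies
\[
\EE\|X\|\leq C\sqrt{\log n}\,\tau_n\,\EE\|\Gamma\| ,
\]
where $\tau_n$ is the third-moment constant of isotropic log-concave measures.
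We give a short proof, with $C=5$, which uses only calculus and the fact that a
convolution of log-concave functions is log-concave. In place of stochastic
localization, we apply the second derivative test to one explicit function of
the Gaussian tilts of $X$.
\end{abstract}

\section{Introduction}

The expected supremum of a Gaussian process is a well understood quantity, so a
natural way to bound the supremum of another process is to compare it with a
Gaussian one. This note concerns the processes
$(\langle X,y\rangle)_{y\in T}$, where $X$ is a log-concave random vector and
$T\subset\RR^n$ is a compact set containing the origin. The supremum is then a
\emph{gauge} of $X$, that is, the value at $X$ of a convex, positively
homogeneous function $\|\cdot\|\colon\RR^n\to[0,\infty)$. Every norm is a gauge.

We first fix the terminology. A random vector is \emph{log-concave} if it has a
density $e^{-V}$ with $V\colon\RR^n\to\RR\cup\{+\infty\}$ convex. It then has
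finite moments of every order. It is \emph{isotropic} if $\EE X=0$ and
$\cov(X)=\mathrm{id}$. Set
\begin{equation}\label{tau}
\tau_n^2=\sup_X\ \sup_{|v|=1}\ \sum_{i,j=1}^n
\bigl(\EE\,[X_iX_j\langle X,v\rangle]\bigr)^2 ,
\end{equation}
where $X$ ranges over the isotropic log-concave vectors in $\RR^n$. This
constant is finite, and independent centered exponential coordinates show that
$\tau_n\geq2$. Eldan~\cite{E} bounded it in terms of thin-shell constants.
Recently Letwin~\cite{L}, building on Chen and Klartag~\cite{CK}, proved that
$\tau_n^2\leq8$; see also \cite[Appendix~A]{B}. Our proofs use neither of these
upper bounds.

Let $\Gamma$ be a standard Gaussian vector in $\RR^n$. Our purpose is to give a
simple proof of the main theorem of Eldan and Lehec~\cite{EL}.

\begin{theorem}\label{main}
Let $n\geq2$, let $X$ be an isotropic log-concave random vector in $\RR^n$, and
let $\|\cdot\|$ be a norm or, more generally, a gauge. Then
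\[
\EE\|X\|\leq5\sqrt{\log n}\,\tau_n\,\EE\|\Gamma\| .
\]
\end{theorem}

We deduce it from the following reverse form of Jensen's inequality. For a
positive semidefinite matrix $A$, write $\|A\|_p=(\tr A^p)^{1/p}$.

\begin{proposition}\label{jensen}
Let $X$ be a log-concave random vector in $\RR^n$, and let $F\colon\RR^n\to\RR$
be a smooth convex function with bounded Laplacian. For every integer $p\geq1$,
\[
\EE F(X)-F(\EE X)\leq p\,\tau_n^2\,\|\cov(X)\|_p\,\sup_{\RR^n}\Delta F .
\]
\end{proposition}

\begin{remark}
The proof in~\cite{EL} constructs Eldan's measure-valued diffusion and
identifies its limit. It then combines an estimate for the covariance process,
quoted from~\cite{E}, with Maurey's comparison between martingales and Gaussian
vectors, a stopping time and Borell's lemma. None of these results is needed
below. Two other approaches are available today. They give the inequality
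directly without the factor $\tau_n$, but rest on deeper results.
Brazitikos~\cite[Corollary~1.3]{Br} obtains it from a coupling whose
construction uses the solution of the KLS conjecture. E.~Milman
notes in \cite[Section~1.2]{M} that the Stein kernel given by the moment map has
expected operator norm $O(\log n)$. This bound could replace
Proposition~\ref{jensen} in our last step, at the price of the existence and
regularity theory for a Monge--Amp\`ere equation.
\end{remark}

\begin{remark}
Several of our ingredients are borrowed. The operator $\LL$ of Section~2 is the
generator of Eldan's stochastic localization~\cite{E}, in the form used by Lee
and Vempala~\cite{LV}. The identities and the covariance bound in
Lemma~\ref{basic} are standard in that theory, see~\cite{KL}.
Lemma~\ref{trace} is a version of a computation in~\cite{E}, and the idea of
using third moments for small times and uniform log-concavity for large times
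also comes from there. Smoothing a gauge by the heat semigroup and optimizing
over the time is the method of \cite[Theorem~1.3]{B}. What we have not found in
the literature is the supersolution of Proposition~\ref{barrier}, which treats
all times at once, and its use through the maximum principle.
\end{remark}

To illustrate the theorem we recall its consequence for the mean width. Given a
convex body $K$, let $h_K(x)=\sup_{y\in K}\langle x,y\rangle$, and let $M^*(K)$
be the average of $h_K$ over the unit sphere. The lower bound below is
from~\cite{EL} and the upper bound is due to Bizeul~\cite{B}.

\begin{corollary}\label{width}
Let $K\subset\RR^n$, $n\geq2$, be a convex body whose uniform measure is
isotropic. Then, with universal constants $c,C>0$,
\[
\frac{c\sqrt n}{\tau_n\sqrt{\log n}}\leq M^*(K)\leq C\tau_n\sqrt{n\log n}.
\]
\end{corollary}

Section~2 introduces the tilted measures and constructs the supersolution.
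Section~3 contains the proofs of Proposition~\ref{jensen} and
Theorem~\ref{main}, and Section~4 that of Corollary~\ref{width}. Throughout,
$|\cdot|$ is the Euclidean norm, $\|\cdot\|_{op}$ is the operator norm, and
symmetric matrices are ordered as quadratic forms.

\section{The analytic construction}

Let $\mu$ be a probability measure with a log-concave density $f$, supported in
the ball $\{|x|\leq R\}$. For $t\geq0$ and $\theta\in\RR^n$ define
\[
Z(t,\theta)=\int e^{\langle\theta,x\rangle-t|x|^2/2}\,\mu(dx),
\qquad
\mu_{t,\theta}(dx)=\frac{e^{\langle\theta,x\rangle-t|x|^2/2}}{Z(t,\theta)}\,\mu(dx).
\]
Each $\mu_{t,\theta}$ is a log-concave probability measure, and $\mu_{0,0}=\mu$.
Denote its barycenter by $a=a(t,\theta)$ and its covariance matrix, which is
positive definite, by $A=A(t,\theta)$. Since the support is bounded, these are
smooth functions and we may differentiate under the integral sign. In this
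section $\nabla$, $\Delta$ and $\partial_k$ act on $\theta$. The first three
derivatives of $\log Z$ are
\begin{equation}\label{cumulants}
\nabla\log Z=a,\qquad \nabla a=A,\qquad
\partial_kA_{ij}=\int(x_i-a_i)(x_j-a_j)(x_k-a_k)\,\mu_{t,\theta}(dx).
\end{equation}
Consider the operator
\[
\LL u=\partial_tu+\tfrac12\Delta u+\langle a,\nabla u\rangle ,
\]
which acts entrywise on vectors and matrices. If $g$ is smooth and
$v=v(t,\theta)$ is a smooth scalar, vector or matrix valued function, the chain
rule reads
\begin{equation}\label{chain}
\LL\bigl(g(v)\bigr)=Dg(v)[\LL v]+\frac12\sum_{k=1}^nD^2g(v)[\partial_kv,\partial_kv].
\end{equation}

\begin{lemma}\label{basic}
For every continuous function $h$ we have $\LL\int h\,d\mu_{t,\theta}=0$.
Moreover,
\[
\LL a=0,\qquad\LL A=-A^2,\qquad tA\leq\mathrm{id}.
\]
\end{lemma}

\begin{proof}
The operator $\partial_t+\frac12\Delta$ annihilates
$e^{\langle\theta,x\rangle-t|x|^2/2}$ for each $x$, so it annihilates both $Z$
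and $Z\int h\,d\mu_{t,\theta}$. Since $\nabla Z=Za$, the product rule gives
$(\partial_t+\frac12\Delta)(Zu)=Z\,\LL u$ for every smooth $u$, and the first
claim follows. Taking $h=x_i$ gives $\LL a=0$. Taking $h=x_ix_j$ gives
\[
\LL A_{ij}=-\LL(a_ia_j)=-\langle\nabla a_i,\nabla a_j\rangle=-(A^2)_{ij}.
\]
Finally, for $t>0$ the function
\[
\theta\mapsto e^{-|\theta|^2/(2t)}Z(t,\theta)=\int e^{-t|x-\theta/t|^2/2}f(x)\,dx
\]
is log-concave, because a convolution of integrable log-concave functions is
log-concave (Pr\'ekopa~\cite{P}). The Hessian of its logarithm is
$A-t^{-1}\mathrm{id}$, so $tA\leq\mathrm{id}$.
\end{proof}

Fix an integer $p\geq1$ and put
\[
S=\tr A^p,\qquad\beta=p\,\tau_n^2 .
\]
The definition of $\tau_n$ is used in the next lemma.

\begin{lemma}\label{trace}
We have $\LL S\leq\frac{p-1}2\,\beta\,S^{1+1/p}$.
\end{lemma}

\begin{proof}
Fix $(t,\theta)$ and choose orthonormal coordinates in which $A(t,\theta)$ is
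diagonal, with eigenvalues $\lambda_1,\dots,\lambda_n$. If $Y$ has law
$\mu_{t,\theta}$, then $U=A^{-1/2}(Y-a)$ is isotropic and log-concave. The array
$\xi_{ijk}=\EE[U_iU_jU_k]$ is symmetric, and by~\eqref{cumulants}
and~\eqref{tau},
\[
\partial_kA_{ij}=\sqrt{\lambda_i\lambda_j\lambda_k}\,\xi_{ijk},
\qquad
\sum_{j,k}\xi_{ijk}^2\leq\tau_n^2\quad\text{for every }i.
\]
The first and second derivatives of $A\mapsto\tr A^p$ in a direction $H$ are
$p\tr(A^{p-1}H)$ and $p\sum_{l=1}^{p-1}\tr(A^{l-1}HA^{p-l-1}H)$.
Hence~\eqref{chain} and $\LL A=-A^2$ give
\[
\LL S=-p\tr A^{p+1}
+\frac p2\sum_{l=1}^{p-1}\sum_{i,j,k}\lambda_i^l\lambda_j^{p-l}\lambda_k\,\xi_{ijk}^2 .
\]
We drop the first term. In the second we use $\lambda_k\leq S^{1/p}$ and the
arithmetic-geometric mean inequality
$\lambda_i^l\lambda_j^{p-l}\leq\frac lp\lambda_i^p+(1-\frac lp)\lambda_j^p$.
By the symmetry of $\xi$, for each $l$ the inner sum is at most
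\[
S^{1/p}\sum_i\lambda_i^p\sum_{j,k}\xi_{ijk}^2\leq\tau_n^2\,S^{1+1/p}.
\qedhere
\]
\end{proof}

The following function is the key to the proof. Up to a factor $2$, it is the
smaller of $\beta\|A\|_p$ and $1/t$.

\begin{proposition}\label{barrier}
The positive function
\[
\phi(t,\theta)=\Bigl(t+\frac1{\beta\,\|A(t,\theta)\|_p}\Bigr)^{-1}
\]
satisfies $\LL\phi\leq-\frac12\|A\|_{op}^2$ on $[0,\infty)\times\RR^n$.
\end{proposition}

\begin{proof}
Write $\phi=g(t,S)$, where $g(t,s)=(t+\beta^{-1}s^{-1/p})^{-1}$. Then
\[
\partial_tg=-g^2,\qquad\partial_sg=\frac{g^2}{p\beta\,s^{1+1/p}} .
\]
Also $g$ is concave in $s>0$, being the increasing concave function
$r\mapsto\beta r/(1+t\beta r)$ of $r=s^{1/p}$. The chain rule and
Lemma~\ref{trace} therefore give
\[
\LL\phi\leq\partial_tg+\partial_sg\cdot\LL S
\leq-\phi^2+\frac{p-1}{2p}\,\phi^2=-\frac12\Bigl(1+\frac1p\Bigr)\phi^2 .
\]
On the other hand, $tA\leq\mathrm{id}$ and $\beta\geq4p$, so
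\[
\frac{\|A\|_{op}}\phi=t\|A\|_{op}+\frac{\|A\|_{op}}{\beta\|A\|_p}
\leq1+\frac1{4p}\leq\Bigl(1+\frac1p\Bigr)^{1/2}.
\]
The two estimates together prove the claim.
\end{proof}

\section{Proof of the main theorem}

We first show that the gap in Jensen's inequality is bounded by $\phi$.

\begin{proof}[Proof of Proposition~\ref{jensen}]
By homogeneity it suffices to assume $\Delta F\leq1$ and to prove that the
left-hand side is at most $\beta\|\cov(X)\|_p$. As $F$ is convex, we have
$0\leq\nabla^2F\leq\mathrm{id}$; in particular $F$ grows at most quadratically.
Conditioning on $\{|X|\leq R\}$ preserves log-concavity, and $\EE F(X)$,
$\EE X$ and $\cov(X)$ are recovered as $R\to\infty$ by dominated convergence.
We may thus assume that $|X|\leq R$, and apply Section~2 to the law $\mu$ of
$X$. Let
\[
J(t,\theta)=\int F\,d\mu_{t,\theta}-F\bigl(a(t,\theta)\bigr).
\]
We have to prove that $J(0,0)\leq\phi(0,0)$.

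Taylor's formula at $a$ and the bound $tA\leq\mathrm{id}$ show that
\begin{equation}\label{decay}
J\leq\tfrac12\tr A\leq\tfrac12\min(R^2,\,n/t).
\end{equation}
By Lemma~\ref{basic}, \eqref{chain} and the fact that $\nabla^2F$ is positive
semidefinite with trace at most $1$,
\[
\LL J=-\tfrac12\tr\bigl(A^2\,\nabla^2F(a)\bigr)\geq-\tfrac12\|A\|_{op}^2 .
\]
Proposition~\ref{barrier} now gives $\LL(J-\phi)\geq0$.

It remains to run the usual proof of the maximum principle. Since $|a|\leq R$,
the function $b=e^{-t}(|\theta|^2+R^2+n+1)$ satisfies
\[
\LL b=e^{-t}\bigl(2\langle a,\theta\rangle-|\theta|^2-R^2-1\bigr)<0 .
\]
Suppose that $J(0,0)>\phi(0,0)$, and choose $\varepsilon>0$ so small that
$w=J-\phi-\varepsilon b$ is positive at $(0,0)$. Note that $\LL w>0$ everywhere.
On the set $\{w\geq w(0,0)\}$, inequality~\eqref{decay} gives
$t\leq n/(2w(0,0))$ and $\varepsilon e^{-t}|\theta|^2\leq R^2/2$. This set is
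therefore compact, and $w$ attains its maximum over $[0,\infty)\times\RR^n$. At
a maximum point $\nabla w=0$, $\Delta w\leq0$ and $\partial_tw\leq0$, the last
inequality being valid also if $t=0$. Thus $\LL w\leq0$ at that point, a
contradiction.
\end{proof}

The theorem follows by applying this to a smoothed version of the norm.

\begin{proof}[Proof of Theorem~\ref{main}]
Write $N(x)=\|x\|$ and $m=\EE\|\Gamma\|$. For $s>0$ let
\[
F(x)=\EE N(x+s\Gamma).
\]
This function is smooth and convex, $F(0)=sm$, and $N\leq F$ by Jensen's
inequality. The gauge $N$ is Lipschitz, and wherever it is differentiable,
convexity and subadditivity give
$\langle\nabla N(y),z\rangle\leq N(y+z)-N(y)\leq N(z)$ for all $z$. Placing one
derivative on $N$ and the other on the Gaussian density, we obtain
\[
\Delta F(x)=\frac1s\,\EE\langle\nabla N(x+s\Gamma),\Gamma\rangle\leq\frac ms .
\]
For any centered log-concave $X$, Proposition~\ref{jensen} then yields
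\[
\EE\|X\|\leq\EE F(X)\leq sm+\frac ms\,p\,\tau_n^2\,\|\cov(X)\|_p .
\]
Optimizing over $s$, we get
\begin{equation}\label{general}
\EE\|X\|\leq2\tau_n\sqrt{p\,\|\cov(X)\|_p}\ \EE\|\Gamma\| .
\end{equation}
If $X$ is isotropic, take $p=\lceil\log n\rceil$. Then
$\|\cov(X)\|_p=n^{1/p}\leq e$, and $p\leq2\log n$ because $n\geq2$. Since
$2\sqrt{2e}<5$, the proof is complete.
\end{proof}

\begin{remark}
Let $X$ be centered and log-concave with covariance $\Sigma$, and let
$r=\tr\Sigma/\|\Sigma\|_{op}$. Since $\|\Sigma\|_p\leq r^{1/p}\|\Sigma\|_{op}$,
the choice $p=\lceil\log(2r)\rceil$ in~\eqref{general} gives
\[
\EE\|X\|\leq5\tau_n\sqrt{\|\Sigma\|_{op}\log(2r)}\ \EE\|\Gamma\| .
\]
So the dimension inside the logarithm may be replaced by the effective rank.
\end{remark}

\section{Application to Mean Width}

We finish with the deduction of Corollary~\ref{width}, following~\cite{EL}
and~\cite{B}. Let $X$ be uniform on $K$ and put $W=\EE h_K(\Gamma)$. In polar
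coordinates $W=\EE|\Gamma|\cdot M^*(K)$, and $\EE|\Gamma|$ is of order
$\sqrt n$. Theorem~\ref{main}, applied to the gauge $h_K$, states that
\[
\EE h_K(X)\leq5\sqrt{\log n}\,\tau_n\,W .
\]
The left-hand side is at least $\EE|X|^2=n$, because $X\in K$. This proves the
lower bound. It is also at least $W^2/(2n)$, by an inequality of
Bizeul~\cite[Theorem~1.3]{B} valid for every convex body with barycenter at the
origin. Hence $W\leq10\,n\sqrt{\log n}\,\tau_n$, which is the upper bound.

\end{document}
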